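# Limits of Least Squares and of Reluctance in Transfer Learning for Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule (ITR) fitted at one site often has to be updated for another. Reluctant Transfer Learning (RTL) does this by a penalized regression for the shift in coefficients. Its regret guarantee has exponent $(1+\eta)/(2+\eta)$, where $\eta$ is the margin exponent. We ask how far this guarantee can be improved. We assume a correct linear model with sub-Gaussian errors and $p$ well-conditioned features that are bounded up to a logarithmic factor. There are $n$ target observations and at most $s\le n/\log^7(np)$ shifted coefficients. The following rates are worst-case rates, up to logarithms, with exact source coefficients. First, among all methods that see the target data only through their second moments, the optimal regret is $\min\{(s/n)^{1/(2+\eta)},s/\sqrt n,\sqrt{p/n}\}^{1+\eta}$. This covers every penalized least-squares fit, and arbitrary tuning over a polynomial grid does not help. Second, a plug-in rule that changes at most $k$ unshifted coefficients has regret at least $\min\{(s/n)^{1/(2+\eta)},s/\sqrt{n(k+1)}\}^{1+\eta}$, however it is fitted. Third, a reweighted procedure attains this bound over an explicit range of $k$ when $p\le n/\log^3(np)$. For every $\eta>0$ there are regimes in which it beats all second-moment methods by a power of $n$, even with Gaussian errors.

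## 1 Introduction

When a trial runs at sites of unequal size, a small site can borrow a fitted model from a large one and correct the few coefficients that differ. Oh and Qian (2025) formalize this as Reluctant Transfer Learning. The source site passes on its coefficients, and the target site estimates their shift by penalized least squares, changing a coefficient only when the data call for it. With $n_s$ source and $n_t$ target observations and a correct linear model, they bound the regret of the resulting ITR by

$$
O_P\Big[\{p/\min(n_s,n_t)\}^{(1+\eta)/(2+\eta)}\Big].\tag{1}
$$

Earlier work suggests two ways to improve (1). Sparsity should replace $p$ by $s\log p$ in the target term (Qian and Murphy, 2011; Li et al., 2022). The exponent also looks conservative. It comes from the comparison of regret with squared prediction error in Qian and Murphy (2011), and it appears in sparse logistic classification as well (Abramovich and Grinshtein, 2019). Pointwise error bounds give the larger exponent $(1+\eta)/2$ (Audibert and Tsybakov, 2007). On this basis, Hu et al. (2022) show that least squares in a correct model can outperform direct optimization of decisions. They use a condition that converts average error into pointwise error, and its constant can grow with the dimension.

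The cost of avoiding false selections has been studied for estimation loss. Adaptive and thresholded Lasso fits retain near-optimal error with $O(s)$ false selections (van de Geer et al., 2011), and Song and Cheng (2018) study false discovery control by rate-minimax estimators. These results do not say whether a better penalty could improve the exponent in (1), or what reluctance costs in treatment value.

In this work we show that each of the two ingredients of RTL, least squares and reluctance, can force that exponent on its own. Our main result is a lower bound for every method based on the Gram matrix of features and outcomes, even when it may also use $B$ arbitrary bits about the raw data. Under Gaussian errors, this matrix determines the likelihood of the coefficients. However, it can conceal the covariate pattern of a small group of patients near the decision boundary. Our second result quantifies the trade-off between regret and falsely shifted coefficients. One procedure matches both bounds over an explicit range, so that one extra bit and one false shift have nearly the same worth. To our knowledge, both lower bounds and both trade-offs are new.

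Section 2 gives the framework and the results. Section 3 works through three examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Regret Limits for Reluctant Transfer Learning

The target data are $n=n_t$ independent copies of $(O,A,Y)$: covariates, a treatment from a finite set, and an outcome. For a known feature map, write $\Phi=\Phi(O,A)\in\mathbb R^p$ and $Q(o,a)=\Phi(o,a)^\top\beta_t$. The regret of a rule $\pi$ is

$$
\operatorname{Reg}(\pi)=V(\pi^o)-V(\pi)=E\big[\max_aQ(O,a)-Q(O,\pi(O))\big].
$$

Let $\Delta(o)$ be the gap between the two largest values of $Q(o,\cdot)$. The source estimate $\hat\beta_s$ is independent of the target data and is treated as fixed. RTL minimizes

$$
nE_n(Y-\Phi^\top\hat\beta_s-\Phi^\top\theta)^2+\lambda_n\sum_jw_j|\theta_j|\tag{2}
$$

and uses the *plug-in rule*, which maximizes $\Phi(o,a)^\top(\hat\beta_s+\hat\theta)$ over $a$. Ties are broken in a fixed order.

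Put $L=\log(np)$ and $K=8\sqrt L$. Fix $\eta>0$, $S\ge2$ and $C_0\ge1$. Let $\mathcal P(s,\rho)$ be the class of instances satisfying the following conditions.

- **(A1)** The error $\xi=Y-\Phi^\top\beta_t$ satisfies $E(e^{t\xi}\mid O,A)\le e^{t^2/2}$ for all real $t$.
- **(A2)** $\|\Phi(O,a)\|_\infty\le K$ almost surely, for every $a$.
- **(A3)** The eigenvalues of $\Sigma=E\Phi\Phi^\top$ lie in $[1/4,4]$.
- **(A4)** $P(A=a\mid O)\ge1/S$ for every $a$, and $P\{\Delta(O)\le t\}\le C_0t^\eta$ for all $t>0$.
- **(A5)** $\beta_t=\beta_s+\theta$, where $\|\theta\|_0\le s$ and $\|\hat\beta_s-\beta_s\|_2\le\rho$.

**Remark.** A root-$(n_s/p)$ consistent source estimator corresponds to $\rho^2\asymp p/n_s$. Condition (A2) is weaker than a constant bound by the factor $\sqrt L$. Among our lower-bound constructions, only the one for Theorem 1(a) uses this freedom. Condition (A4) excludes ties between optimal treatments, which Oh and Qian (2025) allow.

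Throughout, $1\le s<p$, $sL^7\le n$, $0\le\rho\le1$, and $n$ exceeds a constant. Split the sample into a fixed number $J\ge2$ of folds whose sizes differ by at most one. Constants $c,C$ may depend on $\eta,S,C_0,J$. We write $a\lesssim b$ for $a\le CL^Cb$, and $o(1)$ terms are uniform as $n\to\infty$.

**Definition.** A procedure is *quadratic with $B$ extra bits* if its rule is a function of $\hat\beta_s$, the matrices

$$
\sum_{i\in\text{fold }j}\binom{\Phi_i}{Y_i}\binom{\Phi_i}{Y_i}^{\!\top},\qquad j=1,\dots,J,
$$

and a string of $B$ bits computed in any way from the raw data. The rule need not be linear. A plug-in procedure is *$k$-reluctant* if, for every instance in $\mathcal P(s,0)$,

$$
P\big(\#\{j:\hat\theta_j\ne0,\ \theta_j=0\}\le k\big)\ge0.9 .
$$

Both kinds of procedure may be randomized.

RTL with elastic-net weights and $J$-fold cross-validation of squared error is quadratic with $B=0$. So are SCAD, best-subset selection and Bayesian linear regression with a Gaussian likelihood. Choosing among polynomially many such fits by any criterion, including estimated value, takes $B=O(\log n)$ bits.

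Define

$$
\epsilon_k=\min\Big\{\Big(\frac sn\Big)^{1/(2+\eta)},\ \frac{s}{\sqrt{n(k+1)}}\Big\},\qquad
\epsilon_{\rm src}=\min\{\rho^{2/(2+\eta)},\ \rho\sqrt p\}.
$$

**Theorem 1.**

*(a) For every quadratic procedure with $B\ge0$ extra bits, there is an instance in $\mathcal P(s,\rho)$ on which, with probability at least $1/3$,*

$$
\operatorname{Reg}(\hat\pi)\ge c\min\{\sqrt{p/n},\ \epsilon_B+\epsilon_{\rm src}\}^{1+\eta}.
$$

*The instance has two equally randomized arms and standard Gaussian errors.*

*(b) Take $w_j=1$ in (2). There is a choice of $\lambda_n\ge0$, depending on $n,p,s,\rho,\eta$, for which, uniformly over $\mathcal P(s,\rho)$ and with probability $1-o(1)$,*

$$
\operatorname{Reg}(\hat\pi)\lesssim\min\{\sqrt{p/n},\ \epsilon_0+\epsilon_{\rm src}\}^{1+\eta}.
$$

**Remarks.**

1. Part (b) sharpens (1) by standard arguments. Part (a) shows that no other penalty or weights can improve on it by more than logarithms.
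2. If $\rho=0$, $s\ge n^{\eta/(2+2\eta)}$ and $p\ge n(s/n)^{2/(2+\eta)}$, the optimal quadratic rate is $(s/n)^{(1+\eta)/(2+\eta)}$. Thus the exponent in (1) is sharp for these methods.

**Theorem 2.** *For every $k\ge0$ and every $k$-reluctant procedure, there is an instance in $\mathcal P(s,0)$ on which $\operatorname{Reg}(\hat\pi)\gtrsim\epsilon_k^{1+\eta}$ with probability at least $1/3$. The instance has two equally randomized arms, standard Gaussian errors and features in $\{-1,0,1\}$.*

**Remark.** Take $s=p-1$, $k=0$ and $n^{\eta/(2+2\eta)}\le p=o(\sqrt n)$, which is within the dimension range of Oh and Qian (2025). The lower bound is then $(p/n)^{(1+\eta)/(2+\eta)}$. So (1) itself is sharp up to logarithms for procedures that avoid false shifts. Least squares on the target data alone attains the faster rate $(p/n)^{(1+\eta)/2}$.

We next describe a procedure that uses extra bits, or false shifts, efficiently. Let $\rho=0$ and $k\ge1$. For a large constant $C$, put

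$$
\eta_0=\min(\eta,2),\qquad \alpha=\frac{2(1+\eta_0)}{4+\eta_0},\qquad R=CsK\sqrt{L/n},
$$

$$
\epsilon_*=(s/n)^{2/(4+\eta_0)},\qquad \epsilon=\max\{\epsilon_*,\,2KR\sqrt{L/k}\},\qquad \gamma=\frac{\epsilon_*^3}{17SK^2R^2}.
$$

1. On the first fold, compute a pilot $\tilde\theta$ as in Lemma 5. Use hard-thresholded least squares if $pL^3\le n$, and the Lasso otherwise.
2. Let $q_1$ be uniform on the $2p$ signed coordinate vectors $z$ of length $R$. Process the remaining observations $i=1,\dots,n'$ in order. At step $i$, let $v_i$ be the mean of $q_i$, put $Q_i=\Phi^\top(\hat\beta_s+\tilde\theta+v_i)$, and let $D_i(o)$ be the gap between the two largest values of $Q_i(o,\cdot)$. Set
$$
g_i=\frac{Q_i(O_i,A_i)-Y_i}{D_i(O_i)+\epsilon}\,\Phi_i,\qquad q_{i+1}(z)\propto q_i(z)e^{-\gamma g_i^\top z}.
$$
3. Choose $i$ uniformly and draw $z_1,\dots,z_k$ independently from $q_i$. Return the plug-in rule for $\hat\theta=\tilde\theta+k^{-1}\sum_lz_l$.

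The inverse-gap weight is adapted from work on halfspaces with Massart noise (Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024). The update is exponentiated gradient (Kivinen and Warmuth, 1997), and the last step is Maurey's sampling argument (Pisier, 1981).

**Theorem 3.** *Uniformly over $\mathcal P(s,0)$, with probability $1-o(1)$, this procedure satisfies*

$$
\operatorname{Reg}(\hat\pi)\lesssim\Big(\frac{s^2}{nk}\Big)^{(1+\eta)/2}+\Big(\frac sn\Big)^{\alpha}.
$$

*It is quadratic with $k\lceil\log_2(2p)\rceil$ extra bits. If $pL^3\le n$, it is also $k$-reluctant.*

**Corollary.** *Let $k_*=s(s/n)^{1-2\alpha/(1+\eta)}$. Up to powers of $L$, the optimal regret over $\mathcal P(s,0)$ is*

- *$\min\{\sqrt{p/n},\epsilon_B\}^{1+\eta}$ among quadratic procedures with $B\le k_*$ extra bits;*
- *$\epsilon_k^{1+\eta}$ among $k$-reluctant procedures, if $k\le k_*$ and $pL^3\le n$.*

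**Remarks.**

1. Since $\alpha>(1+\eta)/(2+\eta)$ for every $\eta>0$, taking $k=\lceil k_*\rceil$ beats the quadratic rate in the second remark after Theorem 1 by a power of $n/s$.
2. In that regime, extra bits bring no gain until their number reaches $s(s/n)^{\eta/(2+\eta)}$. The regret then falls as their $-(1+\eta)/2$ power up to $k_*$. When $pL^3\le n$, false shifts behave in the same way.

## 3 Examples

Table 1 evaluates the rates in three scenarios with exact source coefficients.

- **Scenario I:** $\eta=1$, $p=n^{2/5}$ and $s=p-1$, so almost any coefficient may shift.
- **Scenario II:** $\eta=1/2$, $p=n^{1/3}$ and $s=n^{1/6}$, a sparse shift in low dimension.
- **Scenario III:** $\eta=2$, $p=n^{3/4}$ and $s=n^{1/2}$, a sparse shift in higher dimension.

**Table 1.** Regret up to logarithms. The two middle rate columns are optimal within their classes, and the outer two are upper bounds. In Scenario III the entry for (1) is only the value of that expression, since $p^2/n$ diverges.

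| Scenario | Bound (1) | No false shifts | Quadratic, $B=0$ | Theorem 3, $k=\lceil k_*\rceil$ |
|---|---|---|---|---|
| I | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-3/5}$ | $n^{-12/25}$ |
| II | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-5/9}$ |
| III | $n^{-3/16}$ | $n^{-3/8}$ | $n^{-3/8}$ | $n^{-1/2}$ |

In Scenario I, removing the penalty already improves the rate. In Scenarios II and III, the two restrictions have the same cost, and both must be relaxed to gain anything. The relaxation can be small. In Scenario III, about $k_*=n^{1/3}$ added coefficients suffice, although $n^{1/2}$ coefficients may have shifted.

## 4 Discussion

We have determined, up to logarithms, the best regret available to penalized least squares under (A1)–(A5). The hard instances have a correct model, balanced randomization and homoscedastic Gaussian errors. The loss arises because treatment value depends on the covariates of patients near the decision boundary, and second moments over the whole population need not reveal them. Reluctance fails for a different reason. Many shifts that are individually undetectable can together decide the treatment of those patients.

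Several limitations remain. The tuning uses $s$, $\rho$ and $\eta$. Theorem 3 assumes exact source coefficients, and we claim the trade-offs to be sharp only up to $k_*$. We have not proved Theorem 1(a) with a constant bound in (A2), since its proof relies on the rotation invariance of Gaussian covariates.

## Appendix

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Take $\nu$ independent copies of a vector in $\mathbb R^p$ with squared norm at most $M$, whose second-moment matrix has eigenvalues in $[a,b]$. The empirical second-moment matrix has eigenvalues in $[a/2,2b]$ except with probability $2pe^{-\nu a/(8M)}$.

**Setup for the lower bounds.** Put $q=p-1$ and $\delta=\sqrt{s/n}$. Let $O=(x_0,X)\in\{0,1\}\times\mathbb R^q$, let $A$ be an independent fair sign, and take $\Phi=AO$ and $\xi\sim N(0,1)$. The source vector is $\hat\beta_s=(1,0,\dots,0)$, and $\beta_t$ differs from it only in the coordinates of $X$. Thus $\Delta=2|O^\top\beta_t|$, and $y=AY-x_0$ is a linear function of $X$ plus standard Gaussian noise.

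Call a patient *borderline* if $x_0=0$ and *ordinary* otherwise. Let $m=P(x_0=0)$. In the lower bounds, $\epsilon$ is a scale chosen in each proof. We use two observations.

- **(i)** Suppose $m\le\epsilon^\eta$, borderline gaps are at least $\epsilon$, and ordinary gaps are at least 1. Then (A4) holds.
- **(ii)** Suppose also that, under a prior on instances, a new borderline patient is misassigned with probability at least $0.4$. Then on some instance the misassigned fraction of borderline patients is at least $0.1$ with probability at least $1/3$. On that event the regret is at least $m\epsilon/10$.

Since we average over priors, we may condition on any randomization used by the procedure.

The *Hadamard design* is defined as follows. Let $N\le q$ be a power of two and $h_1,\dots,h_N\in\{\pm1\}^N$ be orthogonal. Let $m\le1/2$, and let $H$ be an integer with $mN\le H\le N$. For ordinary patients, the first $N$ coordinates of $X$ are uniform on $\{\pm h_1,\dots,\pm h_N\}$. For borderline patients, they are uniform on $\{h_1,\dots,h_H\}$. All other coordinates are independent fair signs. Then

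$$
\Sigma=\operatorname{diag}\Big(1-m,\ (1-m)I+\frac mH\sum_{l\le H}h_lh_l^\top,\ I\Big)
$$

has eigenvalues in $[1/2,2]$. For $\sigma\in\{\pm1\}^H$, put $\mu_\sigma=(\epsilon/N)\sum_{l\le H}\sigma_lh_l$. Then

$$
h_l^\top\mu_\sigma=\epsilon\sigma_l\ \ (l\le H),\qquad h_l^\top\mu_\sigma=0\ \ (l>H),\qquad \|\mu_\sigma\|_2^2=\epsilon^2H/N.\tag{3}
$$

The first lemma is a standard application of Assouad's method.

**Lemma 1.** *Every procedure has regret at least $c\delta^{1+\eta}$ with probability at least $1/3$ on some Hadamard instance in $\mathcal P(s,0)$. The same holds in $\mathcal P(s,\rho)$ with $\min\{\sqrt{p/n},\epsilon_{\rm src}\}$ in place of $\delta$.*

*Proof.* Let $\epsilon$ be a small constant $c$ times the stated scale, which we may assume is positive. Put $m=\epsilon^\eta$ and $H=\lceil mN\rceil$. Let $\beta_t-\hat\beta_s$ equal $\mu_\sigma$ on the Hadamard block, with $\sigma$ uniform.

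For the first claim, take $s/2<N\le s$, so that $\mu_\sigma$ is an admissible shift. For the second, take $q/2<N\le q$. Then $\|\mu_\sigma\|_2^2\le\epsilon^{2+\eta}+4\epsilon^2/p\le\rho^2$, so $\mu_\sigma$ is an admissible source error. Observation (i) applies by (3).

Flipping one $\sigma_l$ gives a Kullback–Leibler divergence of at most $4n\epsilon^2/N\le16c^2$ between the sample laws. For small $c$, Pinsker's inequality bounds their total variation distance by $0.2$. Each borderline cell is therefore misassigned with probability at least $0.4$, and (ii) applies. ∎

Write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$.

**Lemma 2.** *Let $U,U'\sim\gamma_d$ be jointly Gaussian with cross-covariance $\kappa I$, where $0\le\kappa\le1$. If $\Lambda\ge0$, $0\le h\le e^\Lambda$ and $Eh(U)\le1$, then $Eh(U)h(U')\le e^{2\Lambda\kappa}$.*

*Proof.* Gaussian hypercontractivity (Nelson, 1973) gives $Eh(U)h(U')\le\{Eh(U)^{1+\kappa}\}^{2/(1+\kappa)}$. Now use $h^{1+\kappa}\le e^{\Lambda\kappa}h$. ∎

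The next lemma is the main tool. Distributions that are Gaussian except along a hidden direction were used for lower bounds by Diakonikolas et al. (2017). Passing from a second-moment bound to small posterior overlap is in the spirit of Banks et al. (2018). Here the second moment may be exponentially large, so we track its exponent.

**Lemma 3.** *For every $C_1$ there is $c_1>0$ with the following property. Let $v=\mathbf 1_{\mathcal S}/\sqrt s$, where $\mathcal S$ is a uniform $s$-subset of $\{1,\dots,q\}$. Let $(Z,u)$ be independent of $v$, with $u\in\mathbb R^n$ and*

$$
\mathrm{KL}(P_{Z,u}\,\|\,P_Z\otimes\gamma_n)\le C_1s.
$$

*Put $\mathbf X=uv^\top+G(I-vv^\top)$, where $G$ is an independent standard Gaussian matrix. Let $W$ be any jointly distributed variable with at most $2^B$ values. Finally, let*

$$
x=\varsigma tv+(I-vv^\top)g,
$$

*where $\varsigma$ is a fair sign, $t$ is uniform on $[\tau,2\tau]$ and $g\sim\gamma_q$, all independent of each other and of the preceding variables. If*

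$$
1\le\tau^2\le c_1\min\{s/(B+1),\,q/s\},
$$

*then every function of $(Z,\mathbf X,W,x)$ differs from $\varsigma$ with probability at least $0.42$.*

*Proof.* Let $\ell(Z,\cdot)$ be the conditional density of $u$ relative to $\gamma_n$. Given $v$, the pair $(Z,\mathbf X)$ has density $\ell_v=\ell(Z,\mathbf Xv)$ relative to $P_0=P_Z\otimes\gamma_{nq}$. Put $\Lambda=100(C_1s+1)$. Since $E(\log\ell)_+\le C_1s+1$, the event $\ell_v>e^\Lambda$ has probability at most $0.01$.

Write $D=(Z,\mathbf X,W)$. Integrals over $D$ are taken against the product of $P_0$ and counting measure, which has total mass at most $2^B$. Let $\Pi$ be the law of $v$, and define

$$
f_v(D)=\ell_v\,1\{\ell_v\le e^\Lambda\}\,P(W\mid v,Z,\mathbf X),\qquad F(D)=\int f_v(D)\,d\Pi(v).
$$

Where $F>0$, let $E_D$ denote expectation over independent $v,v'$ with law $f_v(D)\,d\Pi(v)/F(D)$. Put $\kappa=v^\top v'$ and $\Xi(D)=E_De^{s\kappa}$.

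We have $\sum_wP(w\mid v,Z,\mathbf X)P(w\mid v',Z,\mathbf X)\le1$. Lemma 2, applied conditionally on $Z$, therefore gives

$$
\int F^2\,\Xi\le E_{\Pi\otimes\Pi}\,e^{(2\Lambda+s)\kappa}\le Ee^{C|\mathcal S\cap\mathcal S'|}\le(1+e^Cs/q)^s\le e^{C_2s^2/q}.
$$

The third inequality compares sampling without and with replacement (Hoeffding, 1963, Theorem 4).

The set $\{F<2^{-B}/100\}$ has $F$-mass at most $0.01$. On its complement, the integral of $F\Xi$ is at most $100\cdot2^Be^{C_2s^2/q}$. By Markov's inequality, outside a set of $F$-mass at most $0.02$,

$$
\log\Xi(D)\le C_3(B+1+s^2/q).\tag{4}
$$

Given $v$ and $\varsigma=\pm1$, the point $x$ has density $h_\pm(x^\top v)$ relative to $\gamma_q$, where $h_\pm\le\sqrt{2\pi}\,e^{2\tau^2}/\tau\le e^{3\tau^2}$. When (4) holds, Lemma 2 and Jensen's inequality give

$$
\int\{E_Dh_\pm(x^\top v)-1\}^2d\gamma_q(x)\le E_De^{6\tau^2\kappa}-1\le\Xi^{6\tau^2/s}-1\le e^{12C_3c_1}-1\le0.01,
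$$

provided $c_1\le1/6$ is small enough.

Consequently, for either sign, the law of $(D,x)$ is within $L_1$ distance $0.01+2(0.02)+0.1=0.15$ of $F\otimes\gamma_q$. The three terms account for the truncation, the exceptional set and the last display. The two laws are therefore within total variation distance $0.15$ of each other, and the average error is at least $0.425$. ∎

**Proof of Theorem 1(a).** Lemma 1 supplies the source term. It remains to treat $\rho=0$. For a small constant $c$, set

$$
\epsilon=c\min\{\sqrt{p/n},\epsilon_B\},\qquad \tau=\epsilon/\delta,\qquad m=\epsilon^\eta.
$$

If $\tau<1$, the claim follows from the first part of Lemma 1. Otherwise,

$$
m\le m\tau^2\le1/5,\qquad 1\le\tau^2\le c^2\min\{s/(B+1),p/s\}.\tag{5}
$$

*Step 1: the instances.* Draw $v$ as in Lemma 3, and let

$$
\theta=(0,\delta v),\qquad X=uv+(I-vv^\top)g,\qquad g\sim\gamma_q.
$$

For a borderline patient, $u$ is uniform on $[-2\tau,-\tau]\cup[\tau,2\tau]$. For an ordinary patient, $u\sim N(0,\sigma^2)$, where $(1-m)\sigma^2+7m\tau^2/3=1$. Then $\sigma^2\in[1/2,5/4]$, and $EOO^\top=\operatorname{diag}(1-m,I)$ does not depend on $v$.

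To obtain members of $\mathcal P(s,0)$, condition $g$ on $\|(I-vv^\top)g\|_\infty\le4\sqrt L$, and condition the ordinary $u$ on $|u|\le4\sqrt L$. The excluded events have probability $O((np)^{-6})$. Condition (A2) now holds because $2\tau/\sqrt s\le2$. Condition (A3) holds by Cauchy–Schwarz, because $E\|O\|_2^4\le Cp^2$ before conditioning. Borderline gaps are at least $2\epsilon$, and ordinary gaps are at least $2(1-4\delta\sqrt L)\ge1$. Thus (i) applies.

For the remaining steps we use an auxiliary model. In it the truncation is removed, and we condition on at least half of each fold being ordinary. These changes alter the joint law of the sample and a new borderline patient by $o(1)$ in total variation. We extend the procedure arbitrarily to untruncated data.

*Step 2: a rotation.* Consider one fold, of size $\nu$. Let $b\in\{0,1\}^\nu$ indicate its ordinary patients, and put $N_1=\|b\|_2^2$. Collect the other variables of the fold in $u$, $\mathbf X$ and $y=\delta u+\xi'$, where $\xi'\sim\gamma_\nu$. The fold's summary is determined by the Gram matrix of $(b,\mathbf X,y)$.

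Let $U$ be uniformly distributed among the orthogonal matrices that send $b$ to $(\sqrt{N_1},0,\dots,0)$. Multiplication by $U$ preserves the Gram matrix, so the summary is a function of $(N_1,Uy,U\mathbf X)$. With $\bar u=Uu$,

$$
U\mathbf X=\bar uv^\top+G(I-vv^\top),\qquad Uy=\delta\bar u+\bar\xi,
$$

where $G$ and $\bar\xi$ are independent standard Gaussians, independent of $(N_1,\bar u,v)$.

Put $d=\nu-1$. Given $N_1$, we have $\bar u=(\bar u_1,\sqrt T\zeta)$ with $\bar u_1,T,\zeta$ independent. Here $\bar u_1\sim N(0,\sigma^2)$, the vector $\zeta$ is uniform on the unit sphere of $\mathbb R^d$, and $T$ is the independent sum

$$
T=\|u\|_2^2-\bar u_1^2=\sigma^2\chi^2_{N_1-1}+\sum_{i:\,b_i=0}u_i^2 .
$$

*Step 3: the information that remains.* Let $Z=(N_1,Uy)$. Replacing $P_Z$ by another law in the reference measure can only increase the divergence. The chain rule then gives

$$
\begin{aligned}
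\mathrm{KL}(P_{Z,\bar u}\|P_Z\otimes\gamma_\nu)
&\le\mathrm{KL}(P_{N_1,Uy,\bar u}\|P_{N_1}\otimes\gamma_\nu\otimes\gamma_\nu)\\
&\le\tfrac12\delta^2E\|u\|_2^2+C+E\,\mathrm{KL}(P_{T\mid N_1}\|\chi^2_d).
\end{aligned}
$$

Since $N_1\ge\nu/2$, the conditional density of $T$ is at most $C/\sqrt d$. By Stirling's formula and the inequality $x-1-\log x\le(x-1)^2/x$, the $\chi^2_d$ density $f_d$ satisfies

$$
-\log f_d(t)\le\tfrac12\log d+C+\frac td+\frac{(t-d)^2}{2t}.
$$

The logarithms of $d$ cancel, so

$$
E\,\mathrm{KL}(P_{T\mid N_1}\|\chi_d^2)\le C+E\frac{(T-d)^2}{2T}.
$$

Before conditioning on $N_1$, we have $Eu_i^2=1$ and $Eu_i^4\le C(1+m\tau^4)\le C\tau^2$. The conditioning event has probability at least $1/2$, so $E(T-d)^2\le Cd\tau^2$. Moreover, $T\ge\chi^2_{N_1-1}/2$ gives $P(T<d/16)\le e^{-c'd}$ and $ET^{-2}\le C$. Splitting at $d/16$ and using Cauchy–Schwarz on the lower part yields $E\{(T-d)^2/T\}\le C\tau^2$.

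Summing over the independent folds bounds the total divergence by $C(n\delta^2+J\tau^2)\le C_1s$. The constant $C_1$ does not depend on $c$.

*Step 4: conclusion.* Stack the rotated folds, and let $W$ be the procedure's extra bits. The rule is a function of the variables $(Z,\mathbf X,W)$ in Lemma 3. A new borderline patient has the covariates $x$ of that lemma, and the optimal treatment is $\varsigma$. By (5), the lemma applies when $c$ is small. The misassignment probability in the truncated instances is therefore at least $0.42-o(1)\ge0.4$, and (ii) completes the proof. ∎

For the upper bounds, write $r(o)=\max_aQ(o,a)-Q(o,\hat\pi(o))$. If $r(o)>0$, then $\Delta(o)\le r(o)$. By (A4) there are at most $S$ treatments, and every function $f$ satisfies

$$
\max_af(O,a)^2\le S\,E\{f(O,A)^2\mid O\}.\tag{6}
$$

The next lemma is a variant of the comparison inequality of Qian and Murphy (2011).

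**Lemma 4.** *Let $\psi(v)=\min\{\|v\|_2^{2/(2+\eta)},K\|v\|_1\}$. The plug-in rule with coefficients $\beta_t+v_1+v_2$ has regret at most $Ct^{1+\eta}$, where $t=\max_j\psi(v_j)$.*

*Proof.* Let $M_j(o)=\max_a|\Phi(o,a)^\top v_j|$. Since $r\le2M_1+2M_2$,

$$
r\le4t\,1\{\Delta\le4t\}+4\sum_jM_j1\{M_j>t\}.
$$

The first term has mean at most $Ct^{1+\eta}$. The $j$th summand vanishes if $K\|v_j\|_1\le t$. Otherwise $\|v_j\|_2^2\le t^{2+\eta}$, and (6) gives $EM_j1\{M_j>t\}\le EM_j^2/t\le4St^{1+\eta}$. ∎

**Lemma 5.** *Consider a fixed subsample of size $\nu\ge n/(2J)$. The following hold with probability $1-o(1)$.*

*(a) Let $\lambda=4K\sqrt{L/\nu}+\rho\sqrt{L/s}$. Every minimizer $\tilde\theta$ of $\frac12E_\nu(Y-\Phi^\top\hat\beta_s-\Phi^\top\vartheta)^2+\lambda\|\vartheta\|_1$ satisfies $\|\tilde\theta-\theta\|_2\le C\sqrt s\lambda$ and $\|\tilde\theta-\theta\|_1\le Cs\lambda$.*

*(b) If $pL^3\le n$, the least-squares plug-in rule has regret $\lesssim(p/n)^{(1+\eta)/2}$.*

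*(c) If also $\rho=0$, hard-threshold the least-squares shift at $t_0=6\sqrt{L/\nu}$. The result $\tilde\theta$ satisfies $\operatorname{supp}\tilde\theta\subseteq\operatorname{supp}\theta$ and $\|\tilde\theta-\theta\|_\infty\le2t_0$.*

*Proof.* (a) We use the following result of Rudelson and Zhou (2013) for bounded random vectors. Under (A2) and (A3), if $\nu\ge CK^2d\log p\,\log^3(CK^2d\log p)$, then

$$
v^\top\hat\Sigma v\ge\tfrac12v^\top\Sigma v\quad\text{for all $d$-sparse }v,
$$

except with probability $2\exp\{-c\nu/(K^2d)\}$. Since $sL^7\le n$, this applies with $d=\lceil512K^2s\rceil+1$.

We extend the inequality to all $v$ as in Oliveira (2016). Apply it to the average of $d$ independent signed coordinate vectors of length $\|v\|_1$ with mean $v$, and take expectations. The diagonal entries of $\hat\Sigma-\Sigma/2$ are at most $K^2$, so

$$
v^\top\hat\Sigma v\ge\frac12v^\top\Sigma v-\frac{K^2\|v\|_1^2}{d-1}\ge\frac{\|v\|_2^2}8-\frac{\|v\|_1^2}{512s}.\tag{7}
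$$

Put $e=\beta_s-\hat\beta_s$ and $v=\tilde\theta-\theta$. By (A1) and a union bound, $\|E_\nu\Phi\xi\|_\infty\le\lambda/2$ with probability $1-o(1)$. By Markov's inequality, $E_\nu(\Phi^\top e)^2\le L\rho^2\le s\lambda^2$ with probability $1-o(1)$. Comparing the objective at $\tilde\theta$ and at $\theta$ gives

$$
\tfrac14v^\top\hat\Sigma v+\tfrac\lambda2\|v\|_1\le s\lambda^2+2\lambda\sqrt s\|v\|_2 .
$$

Hence $\|v\|_1\le2s\lambda+4\sqrt s\|v\|_2$, and (7) gives $v^\top\hat\Sigma v\ge\|v\|_2^2/16-s\lambda^2/64$. Substituting this back proves (a).

(b) Matrix Chernoff gives $\hat\Sigma\succeq I/8$ with probability $1-o(1)$. Condition on such a design. For fixed $\phi$, the error $\phi^\top(\hat\beta-\beta_t)$ is sub-Gaussian with variance proxy $8\|\phi\|_2^2/\nu$. Let $M_a(o)=|\Phi(o,a)^\top(\hat\beta-\beta_t)|$ and $t=CK\sqrt{pL/\nu}$. Then

$$
r\le2t\,1\{\Delta\le2t\}+2\sum_aM_a1\{M_a>t\}.
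$$

For $C$ large, the sum has mean at most $C'te^{-\eta L}\le C't^{1+\eta}$. The conditional expected regret is thus $O(t^{1+\eta})$. Markov's inequality with a factor $L$ proves (b).

(c) The same sub-Gaussian bound shows that every coordinate error is at most $t_0$ with probability $1-o(1)$. Both conclusions follow. ∎

**Proof of Theorem 1(b).** Take $\lambda_n=2n\lambda$, with $\lambda$ as in Lemma 5(a). The coefficient error is $v-e$, where $\psi(e)\lesssim\epsilon_{\rm src}$ and

$$
\psi(v)\lesssim\min\{(\delta+\rho)^{2/(2+\eta)},\sqrt s(\delta+\rho)\}\lesssim\epsilon_0+\epsilon_{\rm src}.
$$

The last step follows by considering $\rho\le\delta$ and $\rho>\delta$ separately. Lemma 4 gives regret $\lesssim(\epsilon_0+\epsilon_{\rm src})^{1+\eta}$.

If $pL^3>n$, this suffices, because $\epsilon_0+\epsilon_{\rm src}\le2\lesssim\sqrt{p/n}$. If $pL^3\le n$ and $\sqrt{p/n}$ is the smaller term, take $\lambda_n=0$ and use Lemma 5(b). ∎

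**Proof of Theorem 2.** Let $c_2$ be a small constant. If $(k+1)L^2>c_2s$, then $\epsilon_k\lesssim\delta$, and Lemma 1 gives the claim. Otherwise, use the Hadamard design with $s/2<N\le s$ and

$$
\epsilon=cL^{-3/2}\epsilon_k,\qquad m=\frac{\epsilon^\eta}{64L},\qquad k'=100(k+1),\qquad H=\lceil C_4k'L+mN\rceil.
$$

We choose $C_4$ large, then $c_2$ small enough that $H\le N/(16L)$, and finally $c$ small.

*Step 1: a treatment pattern that no sparse rule fits.* Consider the sign patterns on $h_1,\dots,h_H$ given by affine functions of at most $k'$ coordinates, with ties broken in the fixed order. By Sauer's lemma, there are at most $(N+1)^{k'}(H+1)^{k'+1}\le e^{Ck'L}$ of them. A uniform $\sigma$ agrees with a given pattern in more than $3H/4$ places with probability at most $e^{-H/8}$. Hoeffding's inequality also bounds each coordinate of $\mu_\sigma$.

We can therefore fix a $\sigma$ that differs from every such pattern in at least $H/4$ places, and for which $\mu=\mu_\sigma$ satisfies $\|\mu\|_\infty\le2\epsilon\sqrt{HL}/N$. By the definition of $\epsilon_k$,

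$$
n\|\mu\|_\infty^2\le Cn\epsilon^2L\Big\{\frac{(k+1)L}{s^2}+\frac ms\Big\}\le\frac{Cc^2}L.\tag{8}
$$

*Step 2: a prior on the shift.* On the Hadamard block, let $\theta_j=2\omega_j\mu_j$, where the $\omega_j$ are independent Bernoulli$(1/2)$ variables. Set all other shifts to zero. By (3) and Hoeffding's inequality,

$$
P\Big\{\max_{l\le N}|h_l^\top(\theta-\mu)|>\epsilon/2\Big\}\le2Ne^{-N/(8H)}=o(1).
$$

Outside this event, (i) shows that the instance lies in $\mathcal P(s,0)$, and the optimal treatment in borderline cell $l$ is $\sigma_l$. Hence, under the prior, the procedure makes more than $k$ false shifts with probability at most $0.1+o(1)$.

*Step 3: reluctance forces sparsity.* Let $\mathbf X$ be the $n\times N$ covariate matrix of the block. By matrix Chernoff, $\|\mathbf X\|_{\rm op}^2\le4n$ with probability $1-o(1)$. On this event, the vector $y$ can be generated as

$$
y=\mathbf Xz+\{I-\mathbf X\mathbf X^\top/(4n)\}^{1/2}g',\qquad z=\theta+\frac g{2\sqrt n},
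$$

with independent standard Gaussian vectors $g,g'$. Given $z$, the design and $g'$, the estimate $\hat\theta$ is fixed. The $\omega_j$ are then independent, with log-odds $8n\mu_j(z_j-\mu_j)$.

With probability $1-o(1)$, we have $\|z\|_\infty\le2\|\mu\|_\infty+\sqrt{L/n}$. By (8), all the log-odds then lie in $[-1,1]$, so each $\omega_j$ is zero with conditional probability at least $1/4$. If $\hat\theta$ has at least $k'$ nonzero entries in the block, its number of false shifts stochastically dominates a Binomial$(k',1/4)$ variable. By Chebyshev's inequality, that variable exceeds $k$ with probability at least $0.9$.

Combining this with Step 2, the probability of at least $k'$ nonzero entries in the block is at most $1/9+o(1)$. So on some admissible instance from Step 2, there are fewer than $k'$ such entries with probability at least $0.8$. On that event, fix the covariates outside the block. They contribute only an intercept, so Step 1 shows that at least a quarter of the borderline cells are misassigned. The regret is at least $m\epsilon/4\gtrsim\epsilon_k^{1+\eta}$. ∎

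**Proof of Theorem 3.** Let $\epsilon$ be as in the procedure. By Lemma 5, $v^*=\theta-\tilde\theta$ satisfies $\|v^*\|_1\le R$ with probability $1-o(1)$. Condition on a first fold for which this holds. Put

$$
w_i=\frac1{D_i+\epsilon},\qquad M_i(o)=\max_a|Q_i(o,a)-Q(o,a)|,\qquad \mathcal E=\frac1{n'}\sum_iE\,w_i(O_i)M_i(O_i)^2 .
$$

The quantity $\mathcal E$ is finite because $M_i\le2KR$.

*Step 1: the weighted error.* Apply Hoeffding's lemma to each normalizing constant of the update, and telescope. This gives, for every vertex of the $\ell_1$ ball of radius $R$ and hence for $v^*$,

$$
\sum_ig_i^\top(v_i-v^*)\le\frac{\log(2p)}\gamma+\frac{\gamma R^2}2\sum_i\|g_i\|_\infty^2.\tag{9}
$$

The function $Q_i$ depends only on earlier observations. Thus (A1) and (6) give

$$
Eg_i^\top(v_i-v^*)\ge S^{-1}Ew_iM_i^2,\qquad E\|g_i\|_\infty^2\le K^2Ew_i^2(1+M_i^2).
$$

We have $|D_i-\Delta|\le2M_i$. If $4M_i\le\Delta+\epsilon$, then $w_i\le2/(\Delta+\epsilon)$. Otherwise $M_i>\epsilon/4$, and $w_i^2\le16w_iM_i^2/\epsilon^3$. Since $w_i\le1/\epsilon$ and $\epsilon_*\le\min(\epsilon,1)$, in both cases

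$$
w_i^2(1+M_i^2)\le\frac4{(\Delta+\epsilon_*)^2}+\frac{17w_iM_i^2}{\epsilon_*^3}.
$$

Splitting $[\epsilon_*,1]$ into dyadic intervals and using (A4) gives $E(\Delta+\epsilon_*)^{-2}\le CL\epsilon_*^{\eta_0-2}$. Take expectations in (9) and insert the value of $\gamma$. We obtain

$$
\frac{\mathcal E}{2S}\le\frac{17SK^2R^2\log(2p)}{n'\epsilon_*^3}+CL\epsilon_*^{1+\eta_0}\lesssim\epsilon_*^{1+\eta_0}=(s/n)^\alpha,
$$

where we used $R^2/n'\lesssim(s/n)^2=\epsilon_*^{4+\eta_0}$.

*Step 2: from weighted error to regret.* Fix the selected index $i$ and a new patient $o$. By Hoeffding's inequality, replacing $v_i$ by $k^{-1}\sum_lz_l$ changes every fitted value at $o$ by at most $\epsilon$, except with probability $2Se^{-2L}$. Since $r\le4KR$ always, the exceptional event contributes $\lesssim1/n$ to the expected regret.

Outside that event, suppose $r>4\epsilon$. Then $r\le2M_i+2\epsilon$ implies $r\le4M_i$. There are two cases.

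- If $D_i\le2\epsilon$, then $w_iM_i^2\ge r^2/(48\epsilon)\ge r/12$.
- If $D_i>2\epsilon$, the chosen treatment is the maximizer of $Q_i$. Hence $r+D_i\le2M_i$, and $w_iM_i^2\ge(r+D_i)^2/\{4(D_i+\epsilon)\}\ge r/4$.

Outside the exceptional event we therefore have $r\le4\epsilon\,1\{\Delta\le4\epsilon\}+12w_iM_i^2$. The expected regret is

$$
\lesssim\epsilon^{1+\eta}+\mathcal E+1/n\lesssim\{s^2/(nk)\}^{(1+\eta)/2}+(s/n)^\alpha .
$$

Markov's inequality with a factor $L$ gives the stated bound.

Finally, the pilot is a function of the first fold's summary and $\hat\beta_s$, and each $z_l$ is specified by $\lceil\log_2(2p)\rceil$ bits. If $pL^3\le n$, Lemma 5(c) shows that the pilot has no false shifts with probability $1-o(1)$. The last step adds at most $k$. ∎

**Proof of the Corollary.** The lower bounds are Theorems 1(a) and 2. For $1\le k\le k_*$, the first term in Theorem 3 dominates the second.

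For reluctant procedures, the thresholded pilot alone is $0$-reluctant and has regret $\lesssim\epsilon_0^{1+\eta}$ by Lemmas 4 and 5(c). Use it when $k=0$. Otherwise use whichever of the pilot and the procedure of Theorem 3 has the smaller bound.

For quadratic procedures, put $k=\lfloor B/\lceil\log_2(2p)\rceil\rfloor$. If $k=0$, then $\epsilon_0\lesssim\epsilon_B$, and Theorem 1(b) suffices. Otherwise $B+1\lesssim k\le k_*$, and the better of Theorems 1(b) and 3 gives the claim. ∎
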